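# What Average Linkage Can Approximate: Linear Rewards, Random Trees, and Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Moseley and Wang showed that average linkage is a constant approximation for a natural reward objective, and that a random tree is too. This paper proves that the coincidence cannot be avoided by choosing another linear reward. Consider any reward that is linear in the similarities, with nonnegative coefficients that depend only on the tree and are invariant under relabeling the points. If average linkage is within a factor $\rho$ of optimal on all nonnegative inputs, then a random tree is within a factor $2^{O(\rho)}$, whatever the number of points. The exponential dependence is tight. Moreover, up to a factor polynomial in $\rho$, the optimum of the reward is a fixed combination of the total weight and the maximum weight of a matching.

Among the power-mean linkages, average linkage is the critical case. For every larger exponent, including single linkage, the bound on the random tree becomes polynomial in $\rho$. For every smaller exponent, including complete linkage, some linear reward has a constant ratio while a random tree loses a factor $n/2$. Finally, linearity is essential. Average linkage is a constant approximation for the sum of the squared average similarities of the merges, and a random tree again loses a factor $n/2$.

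## 1. Introduction

A hierarchical clustering of $n$ points is a rooted binary tree whose leaves are the points. Agglomerative algorithms build it from pairwise similarities by repeatedly merging the two most similar clusters. **Average linkage** compares two clusters by the mean of the similarities between them, **single linkage** by the maximum, and **complete linkage** by the minimum. These algorithms are defined by procedures, and a line of work starting with Dasgupta (2016) looks for objectives that explain them.

**Motivation:** Moseley and Wang (2023) found a reward for which average linkage always earns a third of the optimum, while single linkage, complete linkage and bisecting $k$-means lose polynomial factors. They also showed that splitting the points at random earns a third. Charikar et al. (2019) then proved that one third is tight for average linkage. In the worst case, therefore, this reward does not distinguish average linkage from an algorithm that never reads its input.

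The natural response is to look for a better reward. Moseley and Wang propose the study of other objectives, and ask what the other linkage algorithms optimize. This paper treats these questions for all linear rewards at once.

**Problem Formulation:** A *linear reward* has the form $\sum_{i<j}c_T(ij)\,w_{ij}$, where $w_{ij}\ge0$ are the similarities. The coefficients $c_T(ij)\ge0$ may depend in any way on $n$, on the whole tree $T$, and on the positions of $i$ and $j$ in it. They may not depend on the names of the points. No monotonicity or admissibility condition is imposed.

Approximation ratios are written as numbers $\rho\ge1$ and are worst-case over all nonnegative inputs. An algorithm is *oblivious* if its output distribution does not depend on $w$. The best ratio of an oblivious algorithm is denoted $\Gamma$. A guarantee is informative to the extent that $\rho$ is smaller than $\Gamma$.

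**Results:** The main result is that if average linkage has ratio $\rho$ for a linear reward, then $\Gamma\le2^{O(\rho)}$ (Theorem 4). In particular, **there is no linear reward for which average linkage is a constant approximation and a random tree is not.** The exponential dependence is tight (Theorem 12).

The same question is answered for the linkage that uses the power mean of exponent $p$. Table 1 shows that the behavior changes exactly at average linkage. It also gives one answer to the question of what complete linkage optimizes: it is within a factor $4$ for the expected total similarity of neighboring leaves in a random drawing of the tree.

| Algorithm | Best ratio over linear rewards with $\Gamma\ge R$ |
|---|---|
| $p<1$, including complete linkage | $O_p(1)$ [Thms. 13, 15] |
| $p=1$, average linkage | $\Theta(\log R)$ [Thms. 4, 12] |
| $p>1$, including single linkage | between $\frac12R^{1/C_p}$ and $2R+1$ [Thm. 9] |

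Table 1: How far a linkage can be separated from oblivious algorithms, for $2\le R\le n/4$. The constant $C_p$ depends only on $p$.

The paper next determines which quantities these algorithms can approximate. If a fixed power-mean linkage has ratio $\rho$ for a linear reward, then the optimum is, up to a factor polynomial in $\rho$, a fixed combination of the total weight and the maximum matching weight. A coin flip between a greedy matching and a random tree then has ratio polynomial in $\rho$ (Theorem 10).

Finally, the barrier disappears just beyond linearity. For each $q\in(1,2]$, average linkage is a constant approximation for the sum of the $q$-th powers of the average similarities of the merges, and oblivious algorithms lose a factor $n/2$ (Theorem 16). For a variant of this objective, average linkage has ratio at most $48$, while single linkage, complete linkage, bisecting $k$-means and all oblivious algorithms have ratio $\Omega(\sqrt n)$ (Corollary 17).

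**Related Work (The Moseley–Wang Reward):** The closest earlier results are the guarantees of Moseley and Wang (2023) and the tight example of Charikar et al. (2019), which concern one fixed reward. Two constructions below build on their ideas. Section 3.1 leads the algorithm across dense clusters using a sparser graph, as Charikar et al. do. Section 3.3 merges the centers of stars before their leaves, as in the clique star graph of Moseley and Wang. Algorithms based on graph bisection do beat the random tree for this reward (Ahmadian et al., 2019; Alon et al., 2020).

**Related Work (Other Objectives):** Cohen-Addad et al. (2019) study linear objectives whose coefficients depend on the sizes of the two merged clusters. They characterize those that behave correctly on ultrametric inputs; see also Tsukuba and Ando (2026). Roch (2022) interprets linkage algorithms on dissimilarities as greedy methods for objectives built from merge heights. The objectives of Sections 6.1 and 6.3 use similarity versions of that idea. Laber and Batista (2024) point out that existing approximation bounds fail to separate average linkage from a random hierarchy, and study cohesion and separability in metric spaces instead. The reward in Theorem 13 is a rooted form of the tree-length formula of Pauplin (2000), whose interpretation through leaf orders is due to Semple and Steel (2004).

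## 2. Preliminaries

Fix $n\ge4$. An input $w$ assigns a nonnegative weight to each pair of points of $[n]$. Graphs are identified with their $0/1$ weight functions, and a graph on fewer than $n$ points is padded with isolated points. Write $W(w)$ for the total weight and $\nu(w)$ for the maximum weight of a matching.

Trees are rooted and binary, have leaf set $[n]$, and carry no heights or merge order. A node is identified with its set of leaves. A *merge* $(A,B)$ is the pair of children of an internal node, and a *cherry* is a pair of sibling leaves. The symbol $\log$ is to base $2$. The letter $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Both may change from line to line.

### 2.1 Linear Rewards

**Definition 1** *A linear reward is a function $\mathrm{rew}(T,w)=\sum_{i<j}c_T(ij)w_{ij}$ whose coefficients are nonnegative, not all zero, and satisfy $c_{\pi T}(\pi(i)\pi(j))=c_T(ij)$ for every permutation $\pi$ of $[n]$.*

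The Moseley–Wang reward, written $\mathrm{mw}(T,w)$, gives coefficient $n-|A|-|B|$ to the pairs joined by the merge $(A,B)$.

Let $\mathrm{opt}(w)=\max_T\mathrm{rew}(T,w)$. This function is monotone, positively homogeneous, subadditive and invariant under relabeling. Define the largest coefficient and the largest average coefficient by

$$\alpha=\max_{T,\,i<j}c_T(ij),\qquad \lambda=\max_T\binom n2^{-1}\sum_{i<j}c_T(ij).$$

A single unit edge has optimum $\alpha$, and $\mathrm{opt}(K_n)=\lambda\binom n2$.

**Lemma 2** *Every input satisfies $\lambda W(w)\le\mathrm{opt}(w)\le\alpha W(w)$. The best ratio of an oblivious algorithm, in expectation, is $\Gamma=\alpha/\lambda$.*

**Proof** The upper bound on $\mathrm{opt}$ is immediate. A uniformly random relabeling of a tree attaining $\lambda$ has expected reward $\lambda W(w)$. This gives the lower bound and $\Gamma\le\alpha/\lambda$. Under any distribution on trees, some pair has expected coefficient at most $\lambda$. A single edge on that pair gives $\Gamma\ge\alpha/\lambda$. ■

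### 2.2 Analyzing Linkage Algorithms

For $p\in[-\infty,\infty]$ and disjoint nonempty sets $A,B$, let

$$\ell_p(A,B)=\Big(\frac1{|A||B|}\sum_{i\in A,\,j\in B}w_{ij}^{\,p}\Big)^{1/p}.$$

The usual limits are taken at $p=0,\pm\infty$, and the value is $0$ if $p\le0$ and one of the weights is $0$. The value is nondecreasing in $p$.

The algorithm *$p$-linkage* starts from singletons and repeatedly merges two clusters that maximize $\ell_p$. This maximum is the *height* of the merge. Complete, average and single linkage are $p=-\infty$, $p=1$ and $p=\infty$.

Suppose a $1/m$ fraction of the weights between $A$ and $B$ equal $t$ and the rest are zero. Then $\ell_p(A,B)=t\,\eta(m)$, where $\eta(m)=m^{-1/p}$ for $0<p\le\infty$. For $p\le0$ we have $\eta(1)=1$ and $\eta(m)=0$ for $m>1$. In every case $\eta$ is nonincreasing.

Say that $w$ *admits* $T$ if $p$-linkage outputs $T$ on $w$ under some way of breaking ties. The algorithm *has ratio $\rho$* if $\mathrm{opt}(w)\le\rho\cdot\mathrm{rew}(T,w)$ whenever $w$ admits $T$.

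Allowing all tie-breaking rules is only a convenience for the three classical linkages. Given a run, let $u_{ij}=n-t$ if $i$ and $j$ are joined at step $t$. The function $u$ is constant between any two clusters present at the same time, and is strictly largest on the pair merged next. So on $w+\epsilon u$ the same run occurs without ties, and one can let $\epsilon\to0$.

It also suffices, for these linkages, to assume the guarantee on Gaussian-kernel similarities in unrestricted dimension. Indeed $w'=w+\epsilon u$ is positive, and for large $D$ the numbers $D-\ln w'_{ij}$ are the squared distances of a nearly regular simplex. The Gaussian kernel of that simplex is $e^{-D}w'$.

One observation is used throughout. If $w$ is supported on a set $U$ and a run on $U$ alone builds $T_U$, then $w$ admits every tree that has $T_U$ as a subtree. The run on $U$ can be performed first, and all later linkage values are zero.

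**Lemma 3** *Suppose $p$-linkage has ratio $\rho$ for a linear reward.*

*(a) Every cherry of every tree has coefficient at least $\alpha/\rho$. Consequently $\Gamma\le\rho n$.*

*(b) Every tree has average coefficient at least $\lambda/\rho$.*

*(c) If $w_1,\dots,w_m$ are supported on disjoint sets of points, then $\sum_t\mathrm{opt}(w_t)\le\rho\cdot\mathrm{opt}(\sum_tw_t)$.*

**Proof** A single edge admits every tree in which it is a cherry. Applying this to a tree with $\lfloor n/2\rfloor$ cherries gives $\lambda\ge\alpha/(\rho n)$, which completes (a). Part (b) holds because $K_n$ admits every tree.

For (c), run the algorithm on each support separately, and let $T$ contain all the resulting trees as subtrees. Each $w_t$ admits $T$, so $\sum_t\mathrm{opt}(w_t)\le\rho\sum_t\mathrm{rew}(T,w_t)=\rho\cdot\mathrm{rew}(T,\sum_tw_t)$. ■

## 3. A Theoretical Limit for Average Linkage

This section proves the main result.

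**Theorem 4** *There is an absolute constant $C$ such that, for every $n$ and every linear reward for which average linkage has ratio $\rho$, we have $\Gamma\le2^{C\rho}$. Moreover, every fixed distribution on trees that is invariant under relabeling has ratio at most $\rho\,2^{C\rho}$. This includes the distribution given by recursive random splitting.*

The proof uses three constructions, each with the same structure:

1. Build many inputs that all admit one tree $T$.
2. Show that each of them has a large optimum, and hence a large reward in $T$.
3. Use linearity to conclude that their average has a large reward in $T$.

The constructions are given for every $p$, since later sections reuse them. In Sections 3.1–3.3, $p$-linkage is assumed to have ratio $\rho$.

### 3.1 Cliques

**Lemma 5** *If $2j\le n$, then $\mathrm{opt}(K_{j,j})\le\rho^2(2\alpha j+32\lambda j^2)$. If $m\le n$ is even, then $\mathrm{opt}(K_m)\le\rho^2(2\alpha m+16\lambda m^2)$.*

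**Proof** Let $r$ be the largest power of two with $2jr^2\le n$, so that $n<8jr^2$. Take left points $(x,y,a)$ and right points $(x,y,b)'$, where $x,y\in[r]$ and $a,b\in[j]$. Let $H$ join $(x,y,a)$ to $(x,y,b)'$ for all $x,y,a,b$. It consists of $r^2$ disjoint copies of $K_{j,j}$.

Divide these points into blocks of size $r$. A left block fixes $(x,a)$, and a right block fixes $(y,b)$. There is exactly one edge of $H$ between each left block and each right block.

Fix a perfect binary tree on each block. For each of its merges, choose one pair joined by that merge, and let $F$ be the graph of chosen pairs. It has fewer than $2jr^2$ edges. Let $\pi$ permute each block independently and uniformly, and consider the input $\pi H+F$.

Between any two disjoint nodes of the block trees, this input has at most one edge. The algorithm can therefore build the block trees level by level. While nodes of size $2^i$ are being paired, every cluster has size at least $2^i$, so every linkage value is at most $\eta(4^i)$. Each unmerged pair of siblings of size $2^i$ attains this value.

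Once the blocks are built, the multiset of weights between any two blocks does not depend on $\pi$. The run can thus be completed in the same way for all $\pi$, and a single tree $T$ is admitted by every $\pi H+F$. By Lemma 3(c) and monotonicity,

$$r^2\,\mathrm{opt}(K_{j,j})\le\rho\cdot\mathrm{opt}(\pi H+F)\le\rho^2\,\mathrm{rew}(T,\pi H+F).$$

Each pair belongs to $\pi H$ with probability at most $r^{-2}$. Hence

$$\mathrm E[\mathrm{rew}(T,\pi H+F)]\le r^{-2}\lambda\binom n2+2\alpha jr^2\le r^2(32\lambda j^2+2\alpha j).$$

This proves the first claim. A uniformly random bisection of $K_m$ cuts each pair with probability at least $1/2$. So $\mathrm{opt}(K_m)\le2\,\mathrm{opt}(K_{m/2,m/2})$, which gives the second. ■

### 3.2 Stars

Let $s(d)$ be the optimum of a star with $d$ unit edges. The function $s$ is nondecreasing and subadditive, and $s(1)=\alpha$.

**Lemma 6** *Let $1\le d\le n-1$. If $p<1$, then $s(d)\le C_p\rho^3(\alpha+\lambda d)$. If $p\ge1$, then*

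$$s(d)\le C\rho^3d^{\,1-1/p}\big(\alpha\log(2d)+\lambda d\big).$$

**Proof** Let $D=2^L$ be the largest power of two that is at most $d+1$. Then $d\le2(D-1)$, so $s(d)\le2s(D-1)$. Fix a tree $T$ that has a perfect subtree on $D$ points.

For a leaf $v$ of this subtree, let $\{v\}=A_0\subset A_1\subset\dots\subset A_L$ be its ancestors, and let $B_i=A_{i+1}\setminus A_i$. Define $w_v$ by giving weight $1$ to the pairs between $v$ and $A_L\setminus\{v\}$, weight $\eta(2^i)$ to the pairs inside $B_i$, and weight $0$ to all other pairs.

The input $w_v$ admits $T$. To see this, suppose $A_i$ has been built and the other points are singletons. The linkage of $A_i$ with any subset of $A_L\setminus A_i$ is $\eta(2^i)$. So is the linkage of any two disjoint subsets of $B_i$. No other available pair has a larger value. The algorithm can therefore build $B_i$ in the shape prescribed by $T$, and then merge it with $A_i$.

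Since $w_v$ contains a star with $D-1$ edges, $s(D-1)\le\rho\cdot\mathrm{rew}(T,w_v)$. The average of these stars over $v$ is $\frac2DK_D$. Averaging and applying Lemma 5 gives

$$\begin{aligned}
s(D-1)&\le\rho\Big(\frac2D\,\mathrm{opt}(K_D)+\sum_{i=1}^{L-1}\eta(2^i)\,\mathrm{opt}(K_{2^i})\Big)\\
&\le\rho^3\Big(4\alpha+32\lambda D+\sum_{i=1}^{L-1}2^i\eta(2^i)\,(2\alpha+16\lambda2^i)\Big).
\end{aligned}$$

For $p<1$, the factors $2^i\eta(2^i)$ are at most $1$ and have sum at most $C_p$. For $p\ge1$, each is at most $d^{\,1-1/p}$. Both bounds now follow from $D\le2d$. ■

### 3.3 Hidden Stars

The last construction uses one star to conceal many others.

**Definition 7 (Hub Graph)** *Let $k,d\ge1$, and let $I$ be a set of integers $r\ge0$ with $2^{r+1}\le k$. Take points $x_0,\dots,x_k$, and let $S$ be the unit star joining $x_0$ to $x_1,\dots,x_k$.*

*For $r\in I$, let $X_r=\{x_j:2^r\le j<2^{r+1}\}$, and let $Y_r$ be a set of $2^rd$ new points. Partition $Y_r$ uniformly at random so that each point of $X_r$ receives $d$ points, and join it to them with weight $\eta(2^{r+1})$. Let $Z$ be the resulting weighted forest of stars.*

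*The hub graph is $S+Z$. Its caterpillar is the tree that adds one point at a time: first $x_0,\dots,x_k$, and then the sets $Y_r$ by increasing $r$, each in a fixed order.*

The caterpillar does not depend on $Z$. Writing $K(X,Y)$ for the complete bipartite graph between $X$ and $Y$,

$$\mathrm E[Z]=\sum_{r\in I}\eta(2^{r+1})\,2^{-r}K(X_r,Y_r).\tag{1}$$

**Lemma 8** *For every outcome of $Z$, some run of $p$-linkage on the hub graph builds its caterpillar.*

**Proof** Suppose $A=\{x_0,\dots,x_{i-1}\}$ has been built, where $1\le i\le k$, and the other points are singletons. The linkage of $A$ with $x_i$ is $\eta(i)$. Each point outside $A$ has at most one edge into $A$, of weight at most $1$, so its linkage with $A$ is no larger. An edge between two points outside $A$ is incident to some $x_j\in X_r$ with $i\le j<2^{r+1}$. Its weight is $\eta(2^{r+1})\le\eta(i)$. So $x_i$ can be added next.

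After $x_k$ is added, there are no edges among the remaining points. Each has one edge into the cluster, with a weight that depends only on $r$ and is nonincreasing in $r$. They can be added in the stated order. ■

### 3.4 Proof of Theorem 4

**Proof** Here $p=1$ and $\eta(m)=1/m$. Set

$$q=\lceil4\rho\rceil,\qquad r_0=q+C_0,\qquad k=2^{r_0+q},$$

where the absolute integer constant $C_0$ is chosen below. Thus $k=2^{O(\rho)}$. If $n<2k^3$, then $\Gamma\le\rho n=2^{O(\rho)}$ by Lemma 3(a). So assume $n\ge2k^3$.

Use the hub graph with $d=k$ and $I=\{r_0,\dots,r_0+q-1\}$. It has at most $2k^2$ points. Fix a tree $T$ that has $k$ disjoint copies of its caterpillar as subtrees. Let $S_1,\dots,S_k$ be the corresponding copies of $S$, and put

$$\tau=\frac1k\sum_{t=1}^k\mathrm{rew}(T,S_t).$$

Each $S_t$ contains a cherry of $T$, so $\tau\ge\alpha/\rho$. Choose a copy $t$ with $\mathrm{rew}(T,S_t)\le\tau$. Place the hub graph $S_t+Z$ on that copy, with zero weights elsewhere. By Lemma 8, this input admits $T$ for every $Z$.

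The forest $Z$ consists of fewer than $k$ disjoint stars with $k$ edges each. For each $r\in I$, there are $2^r$ stars whose edges have weight $2^{-r-1}$. Counting one weight per star, these weights sum to $q/2$. Relabel the points so that the stars are mapped onto distinct members of $S_1,\dots,S_k$, chosen uniformly at random. The expected reward in $T$ is then $q\tau/2$. Therefore

$$\mathrm{opt}(S_t+Z)\ge\mathrm{opt}(Z)\ge q\tau/2\ge2\rho\tau.$$

The approximation guarantee gives $\mathrm{rew}(T,S_t+Z)\ge2\tau$. Hence $\mathrm{rew}(T,Z)\ge\tau\ge\alpha/\rho$ for every outcome of $Z$.

Now take expectations and use (1). The graph $K(X_r,Y_r)$ is a union of $2^r$ stars, each with at most $k^2$ edges. Together with Lemma 6, this gives

$$\frac\alpha\rho\le\sum_{r\in I}2^{-r-1}s(k^2)\le2^{-r_0}s(k^2)\le C\rho^3\,2^{-r_0}\big(\alpha\log(2k^2)+\lambda k^2\big).$$

Since $\rho\le q$, it follows that

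$$1\le Cq^4(4q+2C_0+1)\,2^{-q-C_0}+\frac{C\rho^4k^2}{\Gamma}.$$

Choose $C_0$ so that the first term is at most $1/2$ for all $q\ge1$. Then $\Gamma\le2C\rho^4k^2=2^{O(\rho)}$.

For the last claim, a distribution that is invariant under relabeling gives all pairs the same expected coefficient. By Lemma 3(b), this coefficient is at least $\lambda/\rho$. Since $\mathrm{opt}(w)\le\alpha W(w)$, the distribution has ratio at most $\rho\Gamma$. ■

## 4. Single Linkage and the Exponents Above One

For $p>1$, a single set $X_r$ already conceals a polynomial amount of weight. This gives a stronger limit.

**Theorem 9** *Let $1<p\le\infty$. If $p$-linkage has ratio $\rho$ for a linear reward, then $\Gamma\le(2\rho)^{C_p}$. Conversely, for $2\le R\le n/4$ there is a linear reward with $\Gamma\ge R$ for which every algorithm has ratio at most $2R+1$.*

**Proof** Let $\gamma=1-1/p\in(0,1]$. Let $m$ be a power of two with $4m^2\le n$, and let $1\le d\le m$. Use the hub graph with $k=2m$ and $I=\{\log m\}$, which has at most $4m^2$ points. Fix a tree $T$ containing its caterpillar, and write $\theta=\eta(2m)$. Note that $m\theta\ge m^\gamma/2$.

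By Lemma 3(c), $\mathrm{opt}(Z)\ge m\theta s(d)/\rho$. By Lemma 8, it follows that $m\theta s(d)\le\rho^2\,\mathrm{rew}(T,S+Z)$. Take expectations, split the bipartite graph in (1) into $d$ copies of $K_{m,m}$, and apply Lemma 5:

$$m\theta s(d)\le\rho^2s(2m)+\rho^4\theta d\,(2\alpha+32\lambda m).$$

Dividing by $m\theta$ gives

$$s(d)\le2\rho^2m^{-\gamma}s(2m)+\rho^4\frac dm(2\alpha+32\lambda m).\tag{2}$$

First take $d=m$ and bound $s(2m)$ by Lemma 6. This gives $s(m)\le C\rho^5(\alpha\log(4m)+\lambda m)$. Next take $d=1$ in (2), and use $s(2m)\le2s(m)$ with the bound just obtained:

$$\alpha\le C\rho^7m^{-\gamma}\big(\alpha\log(4m)+\lambda m\big)\le K\rho^7\big(\alpha m^{-\gamma/2}+\lambda m\big),$$

where $K\ge1$ depends only on $p$.

Let $m$ be the least power of two with $m^{\gamma/2}\ge2K\rho^7$. If $4m^2\le n$, the last inequality gives $\Gamma\le2K\rho^7m$. Otherwise Lemma 3(a) gives $\Gamma\le4\rho m^2$. Both are at most $(2\rho)^{C_p}$.

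For the converse, give coefficient $\frac1{|A||B|}+\frac1{2R}$ to the pairs joined by the merge $(A,B)$. Then $\alpha\ge1$ and $\lambda=\frac2n+\frac1{2R}\le\frac1R$. Any two coefficients differ by a factor of at most $2R+1$. ■

## 5. Total Weight and Matchings

This section describes the optimum of every linear reward that a power-mean linkage approximates. The description shows that the following algorithm, which does not depend on the reward, is competitive. The greedy matching scans the pairs by decreasing weight and takes each pair whose points are both still free.

```
Data: Points [n], weights w
Flip a fair coin;
if heads then
    Output any tree in which every pair of the greedy matching is a cherry;
else
    Output a uniformly random relabeling of any fixed tree;
end
```

Algorithm 1: Match or Guess

**Theorem 10** *Let $p\in[-\infty,\infty]$, and suppose $p$-linkage has ratio $\rho$ for a linear reward. Then every input satisfies*

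$$\frac{\alpha\nu(w)+\lambda W(w)}{2\rho}\le\mathrm{opt}(w)\le\Phi\cdot\big(\alpha\nu(w)+\lambda W(w)\big).$$

*Here $\Phi=C_p\rho^3$ for $p<1$, $\Phi=C\rho^4$ for $p=1$, and $\Phi=(2\rho)^{C_p}$ for $p>1$. Algorithm 1 has ratio at most $4\rho\Phi$ in expectation.*

**Proof** Making a maximum matching into cherries gives $\mathrm{opt}(w)\ge\alpha\nu(w)/\rho$, by Lemma 3(a). Together with Lemma 2, this proves the lower bound.

The greedy matching $M$ has weight at least $\nu(w)/2$. By Lemma 3(a) and (b), Algorithm 1 therefore earns at least $(\alpha\nu(w)+\lambda W(w))/(4\rho)$ in expectation. It remains to prove the upper bound on $\mathrm{opt}$.

For $p>1$, use $\mathrm{opt}(w)\le\Gamma\lambda W(w)$ and Theorem 9. For $p\le1$, let $d=\min(\lceil\Gamma\rceil,n-1)$. Then $\lambda d\le2\alpha$. When $p=1$, Theorem 4 also gives $\log(2d)\le C\rho$. So Lemma 6 gives $s(d)\le\Phi\alpha/4$, for a suitable constant in $\Phi$.

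Write $w=\int_0^\infty G_t\,dt$, where $G_t$ is the graph of pairs of weight greater than $t$. The matching $M\cap G_t$ is maximal in $G_t$, so its endpoints cover all edges of $G_t$. Assign each edge to one such endpoint, and divide the edges at each endpoint into stars with at most $d$ edges. This uses at most $2|M\cap G_t|+|G_t|/d$ stars. By subadditivity and integration over $t$,

$$\mathrm{opt}(w)\le s(d)\big(2\nu(w)+W(w)/d\big).$$

If $d=\lceil\Gamma\rceil$, then $\alpha/d\le\lambda$. If $d=n-1$, the same vertex covers show that $W(w)/d\le2\nu(w)$. In both cases $\alpha(2\nu(w)+W(w)/d)\le4\alpha\nu(w)+\lambda W(w)$, and the bound follows. ■

This conclusion is a property of the linkage algorithms, and does not hold for all linear rewards. Consider the reward $w(A)/|A|+w(B)/|B|$, where $(A,B)$ is the root merge and $w(A)$ is the weight inside $A$. The similarity form of bisecting $k$-means in Moseley and Wang (2023) chooses each split to maximize this expression, so it is exactly optimal for this reward. The optimum is $1/2$ on one edge and at most $1$ on a perfect matching, so it is far from any combination of $\nu$ and $W$.

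## 6. Positive Results

This section shows that the limits above are tight, and that they depend on linearity. All of the proofs use the following charging argument, which is the usual one for greedy matchings.

**Lemma 11** *Let $h$ be the sum of the heights in a run of $p$-linkage on $w$. Suppose nonnegative numbers $c(ij)$ satisfy $\sum_{j\ne i}c(ij)\le\Delta$ for each $i$. Then $\sum_{i<j}c(ij)w_{ij}\le2\Delta h$.*

**Proof** Let $y_i$ be the height of the merge that absorbs the singleton $\{i\}$. When the first of $i$ and $j$ is absorbed, the pair $(\{i\},\{j\})$ is available, so $w_{ij}\le y_i+y_j$. A merge absorbs at most two singletons, so $\sum_iy_i\le2h$. Hence $\sum_{i<j}c(ij)w_{ij}\le\Delta\sum_iy_i\le2\Delta h$. ■

We also use the inequality established in the proof of Theorem 1 of Moseley and Wang (2023). Every tree $T$ output by average linkage satisfies

$$\mathrm{mw}(T,w)\ge\frac{n-2}3\,W(w).\tag{3}$$

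### 6.1 Average Linkage and Linear Rewards

**Theorem 12** *For $2\le R\le n/4$, there is a linear reward with $\Gamma\ge R$ for which average linkage has ratio at most $\max\{2+2\ln R,\,12\}$.*

**Proof** Take

$$\mathrm{rew}(T,w)=\sum_{\text{merges }(A,B)}\ell_1(A,B)+\frac{\mathrm{mw}(T,w)}{2nR}.$$

The first sum gives coefficient $1/(|A||B|)$ to the pairs joined by $(A,B)$, and these coefficients total $n-1$. So $\alpha\ge1$ and $\lambda\le\frac2n+\frac1{2R}\le\frac1R$.

Let $h$ be the sum of the heights of average linkage, and consider any tree. Its merges with $|A||B|\ge R$ contribute at most $W(w)/R$ to the first sum. For its other merges, the coefficients at a point $i$ total at most $\sum_{A\ni i,\,|A|<R}1/|A|\le1+\ln R$, because the ancestors of $i$ have distinct sizes. By Lemma 11,

$$\mathrm{opt}(w)\le2(1+\ln R)\,h+\frac{3W(w)}{2R}.$$

Since $n\ge8$, inequality (3) shows that average linkage earns at least $h+W(w)/(8R)$. ■

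### 6.2 Complete Linkage and the Exponents Below One

Order the two children of each internal node by an independent fair coin. This places the leaves on a line. The *neighbor reward* is the expected total weight of the $n-1$ consecutive pairs.

**Theorem 13** *The neighbor reward is a linear reward with $\Gamma=n/2$, and complete linkage has ratio at most $4$ for it.*

**Proof** The coefficient of a pair is the probability that it is consecutive. So $\alpha=1$ and $\lambda=2/n$, and the coefficients at each point total at most $2$. Lemma 11 gives $\mathrm{opt}(w)\le4h$.

In every ordering, each merge $(A,B)$ joins exactly one consecutive pair. The weight of this pair is at least the minimum weight between $A$ and $B$, which is the height of the merge. So complete linkage earns at least $h$. ■

The other exponents below one need coefficients that are spread more evenly. The next lemma is a form of Hardy's inequality for trees. Its exponential estimate is of the John–Nirenberg type, and the proof given here is self-contained. For a node $A$ and a point $i\in A$, let $t_A(i)=\sum1/|A'|$, where the sum is over the nodes $A'$ with $i\in A'\subsetneq A$.

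**Lemma 14** *Let $1/2\le p<1$ and $\epsilon=(1-p)/(5p)$. For each merge $(A,B)$ and each $i\in A$, $j\in B$, set*

$$c_T(ij)=\frac{e^{-\epsilon t_A(i)-\epsilon t_B(j)}}{|A||B|}.$$

*The coefficients at each point total at most $1+1/\epsilon$. For every tree and every input, $\sum_{\text{merges }(A,B)}\ell_p(A,B)\le4\,\mathrm{rew}(T,w)$.*

**Proof** Let $A_0=\{i\},A_1,\dots$ be the ancestors of $i$, and put $t_m=t_{A_m}(i)$. The coefficients at $i$ total at most $\sum_me^{-\epsilon t_m}/|A_m|$. The term $m=0$ equals $1$. For $m\ge1$ we have $1/|A_m|\le t_m-t_{m-1}$, so the other terms total at most $\int_0^\infty e^{-\epsilon t}dt=1/\epsilon$.

Next let $f(A)=\sum_{i\in A}e^{t_A(i)/5}$. We claim that $f(A)\le2|A|-1$. This holds for leaves. For a merge with sizes $a$ and $b$, use $e^x\le1+5x/4$ on $[0,1/5]$ and induction:

$$f(A\cup B)=e^{1/(5a)}f(A)+e^{1/(5b)}f(B)\le\big(2a-\tfrac12\big)+\big(2b-\tfrac12\big).$$

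Fix a merge, write $z_{ij}=e^{-\epsilon t_A(i)-\epsilon t_B(j)}$, and let $\mathrm E$ denote the average over $A\times B$. The claim gives $\mathrm E[z^{-p/(1-p)}]=f(A)f(B)/(|A||B|)\le4$. By Hölder's inequality,

$$\mathrm E[w^p]\le\mathrm E[wz]^p\;\mathrm E[z^{-p/(1-p)}]^{1-p}\le4^{1-p}\,\mathrm E[wz]^p.$$

Since $p\ge1/2$, this gives $\ell_p(A,B)\le4\,\mathrm E[wz]$. Summing over the merges completes the proof. ■

**Theorem 15** *For every $p<1$, there is a linear reward with $\Gamma\ge n/2$ for which $p$-linkage has ratio at most $C_p$.*

**Proof** Use the reward of Lemma 14 with exponent $p'=\max(p,1/2)$. A cherry has coefficient $1$, and all coefficients total at most $n-1$, so $\Gamma\ge n/2$. Since $\ell_p\le\ell_{p'}$, the algorithm earns at least $h/4$. Lemma 11 gives $\mathrm{opt}(w)\le2(1+1/\epsilon)h$. ■

### 6.3 Average Linkage and Nonlinear Rewards

Define $Q_q(T,w)=\sum_{\text{merges }(A,B)}\ell_1(A,B)^q$. For $q=1$ this is a linear reward with $\Gamma=n/2$, so Theorem 4 forces average linkage to have ratio $\Omega(\log n)$. Any slightly larger power removes the logarithm.

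**Theorem 16** *Let $1<q\le2$. Average linkage has ratio at most $8+40/(q-1)$ for $Q_q$. Every oblivious algorithm has ratio at least $n/2$.*

**Proof** Let $p=1/q$, and let $w^q$ be the entrywise power of $w$. The value $\ell_p(A,B)$ for the input $w^q$ equals $\ell_1(A,B)^q$ for the input $w$. So a run of average linkage on $w$ with output $T$ is also a run of $p$-linkage on $w^q$, and its heights there sum to $Q_q(T,w)$.

Use the reward of Lemma 14, for which $\epsilon=(q-1)/5$. By that lemma and Lemma 11, every tree $T'$ satisfies

$$Q_q(T',w)\le4\,\mathrm{rew}(T',w^q)\le8(1+1/\epsilon)\,Q_q(T,w).$$

On a single unit edge, the optimum is $1$ and $Q_q\le Q_1$. For any distribution on trees, some edge gives $Q_1$ an expectation of at most $2/n$. ■

Adding a multiple of the squared Moseley–Wang reward separates average linkage from the other classical algorithms as well.

**Corollary 17** *For the objective $Q_2(T,w)+n^{-7/2}\,\mathrm{mw}(T,w)^2$, average linkage has ratio at most $48$. Single linkage, complete linkage, the similarity form of bisecting $k$-means, and every oblivious algorithm have ratio $\Omega(\sqrt n)$.*

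**Proof** Average linkage is within a factor $48$ on the first term by Theorem 16. It is within a factor $9$ on the second by (3), since no tree has $\mathrm{mw}$ greater than $(n-2)W(w)$.

An oblivious algorithm earns at most $2/n+n^{-3/2}$ on some single edge, where the optimum is at least $1$.

On a unit path, single linkage can add the points one at a time from one end. It then earns at most $2+\sqrt n$. Making a maximum matching into cherries earns at least $\lfloor n/2\rfloor$.

For the last two algorithms, use a simplified form of the double star of Moseley and Wang. Take a star on all $n$ points with center $v$, in which one edge $uv$ has weight $5$ and the others have weight $1$. Complete linkage first merges $u$ and $v$. All linkage values are then zero, so it can finish with $\{u,v\}$ as a child of the root. Bisecting $k$-means makes the same root split. That split scores $5/2$, adding further points to $\{u,v\}$ lowers the score, and separating $u$ from $v$ scores less than $1$. Both algorithms therefore earn $O(1)$, while the optimum is $\Omega(\sqrt n)$ by (3). ■

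## 7. Conclusion

The fact that a random tree keeps pace with average linkage is not special to the Moseley–Wang reward. It holds, up to constants, for every linear reward on which average linkage has a constant ratio. The largest possible separation is logarithmic against linear, and a constant ratio becomes possible once the merge similarities are raised to a power slightly above one.

The limits proved here concern maximization, and Theorem 4 has no literal analogue for costs. Consider the cost equal to the weight of all pairs that are not cherries, whose optimum is $W-\nu$. If average linkage fails to make a cherry of an edge of a maximum matching, then some adjacent edge is at least as heavy. Each edge outside the matching is charged in this way at most twice, so the ratio is at most $3$. A random tree has unbounded ratio, already on a single edge. Is there a classification of linear costs in which such bounded-size effects are the only exception?

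The proofs also use that the reward does not see the order of the merges, and that inputs may have unrestricted dimension. It is open which rewards average linkage approximates when the coefficients may depend on that order, or when the similarities come from points in a fixed dimension.

## References

Sara Ahmadian, Vaggos Chatziafratis, Alessandro Epasto, Euiwoong Lee, Mohammad Mahdian, Konstantin Makarychev, and Grigory Yaroslavtsev. Bisect and conquer: Hierarchical clustering via max-uncut bisection. arXiv:1912.06983, 2019.

Noga Alon, Yossi Azar, and Danny Vainstein. Hierarchical clustering: A 0.585 revenue approximation. In *Conference on Learning Theory*, 2020.

Moses Charikar, Vaggos Chatziafratis, and Rad Niazadeh. Hierarchical clustering better than average-linkage. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 2291–2304, 2019.

Vincent Cohen-Addad, Varun Kanade, Frederik Mallmann-Trenn, and Claire Mathieu. Hierarchical clustering: Objective functions and algorithms. *Journal of the ACM*, 66(4), 2019.

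Sanjoy Dasgupta. A cost function for similarity-based hierarchical clustering. In *ACM Symposium on Theory of Computing*, pages 118–127, 2016.

Eduardo S. Laber and Miguel Batista. On the cohesion and separability of average-link for hierarchical agglomerative clustering. arXiv:2411.05097, 2024.

Benjamin Moseley and Joshua R. Wang. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. *Journal of Machine Learning Research*, 24:1–36, 2023.

Yves Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51:41–47, 2000.

Sebastien Roch. Expanding the class of global objective functions for dissimilarity-based hierarchical clustering. arXiv:2207.14375, 2022.

Charles Semple and Mike Steel. Cyclic permutations and evolutionary trees. *Advances in Applied Mathematics*, 32:669–680, 2004.

Ryuki Tsukuba and Kazutoshi Ando. Characterizing admissible objective functions for hierarchical clustering. arXiv:2604.23628, 2026.
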